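\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\ind}{\mathrel{\perp\mspace{-10mu}\perp}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Data-Pooling Theorem for\\
Interventions with Unknown Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the data-pooling theorem of He and Geng:
the edges and v-structures among the variables that are never manipulated can be
learned from pooled intervention data without knowing the targets. We first
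derive the theorem from one linear identity and the definition of d-separation
for paths of one or two edges. No auxiliary graph or Markov theorem is needed.
Next we obtain their graph-merging theorem as a special case. Finally we examine
which conditioning sets must be tested. The original proof allows all sets, and
for that search we use no additional hypothesis. If the PC algorithm is allowed
to prune the sets, we show that the statement is false in general, but true for
almost all pooling weights when one experiment is faithful.
\end{abstract}

\section{Introduction}

A causal network is commonly modelled by a directed acyclic graph (DAG), and its
structure can be learned by testing conditional independencies
\citep{verma1990,spirtes2000}. When the data come from many small experiments,
it is natural to pool them before testing. Pooling, however, can both create and
destroy independencies. \citet{eberhardt2008} and
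\citet[Proposition~B.6]{yang2018} give conditions under which a test may use
pooled data. \citet[Section~3.2]{he2016} consider interventions whose targets
are unknown. Their main result, which we call the data-pooling theorem, says
that the pooled distribution yields the correct edges and v-structures on the
set $O$ of variables that no experiment manipulates. Faithfulness is assumed
only for pairs in $O$.

Their proof has four lemmas. It constructs an ordering for each vertex of $O$,
computes a local Markov property of the mixture, deduces a pairwise Markov
property, and then characterizes adjacencies and v-structures. The shortest
alternative known to us adds the index of the experiment to the graph as a
parent of every target. \citet{eaton2007}, \citet{huang2020} and
\citet{mooij2020} use such augmented graphs, and \citet[Theorem~3.2]{saeed2020}
prove a Markov theorem for mixtures in which the index is unobserved. On that
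route one checks a factorization over the larger graph, applies a theorem that
converts factorization into conditional independence, and finishes with the
standard facts about separating sets
\citep[see][Propositions~1 and~2]{ramsey2006}.

In this paper, we show that most of these steps can be dropped. In one fixed
topological order, the fact that a vertex keeps its mechanism is a
\emph{linear} equation in the joint distribution, so it passes to a mixture at
once. This supplies the one independence needed for each missing edge, and the
rest is read from the definition of a blocked path. The ingredients are known.
Working along one order is the idea of the ordered Markov property
\citep{pearl1988}, the invariance of an unmanipulated mechanism underlies
\citet{peters2016}, a common factor is taken out of a mixture by both
\citet{he2016} and \citet{saeed2020}, and the orientation argument is classical
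\citep{verma1990,spirtes2000}. Our contribution is to reduce the proof to a few
lines that rest on the definitions alone.

One point in the original statement needs care. He and Geng name the PC
algorithm in their learning procedure, but their proof (through their Lemmas~3
and~4) lets the conditioning set range over all subsets of the variables. The PC
algorithm tests only subsets of current neighbours. We prove the theorem under
their hypotheses for the search over all subsets, and the same proof covers the
PC search whenever it keeps the true edges from the targets into $O$. A
four-variable example shows that this proviso cannot be omitted, so the
unqualified statement for the PC search is false.

Section~\ref{sec:model} fixes the model and the learning procedure.
Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:pc}, on which
the proof does not depend, studies the PC search, and
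Section~\ref{sec:discussion} closes with a discussion.

\section{Causal network model and learning from pooled data}\label{sec:model}

We begin with the graphical notions, and then describe the interventions and the
algorithm.

\subsection{Causal network model}

Let $G$ be a DAG on $X=\{x_1,\ldots,x_p\}$, numbered so that the parent set
$pa_k$ of $x_k$ lies in $\{x_1,\ldots,x_{k-1}\}$, and let
$P(X)=\prod_k P(x_k\mid pa_k)$. We write formulas for probability mass
functions. For densities, or for general Markov kernels, sums become integrals.

An inner vertex of a path is a \emph{collider} if both of its edges on the path
point to it. A set $S$ \emph{blocks} the path if some inner vertex is a
non-collider in $S$, or is a collider that is not in $S$ and has no descendant
in $S$. A set $S\subseteq X\setminus\{a,b\}$ \emph{d-separates} $a$ and $b$,
written $(a\ind b\mid S)_G$, if it blocks every path between them. Conditional
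independence under a distribution $Q$ is written $(a\ind b\mid S)_Q$, and $Q$ is
\emph{faithful} to $G$ if $(a\ind b\mid S)_Q$ always implies
$(a\ind b\mid S)_G$. A path $a-c-b$ with non-adjacent ends is an
\emph{unshielded triple}. It is a \emph{v-structure} if $c$ is a collider on it.

\subsection{Learning from pooled interventions}

There are $m$ interventions. The $j$th has an unknown target set $M_j$ and the
distribution
\begin{equation}\label{eq:model}
P_j(X)=\prod_{x_k\notin M_j}P(x_k\mid pa_k)\prod_{x_k\in M_j}P_j(x_k\mid pa_k^j),
\qquad pa_k^j\subseteq pa_k .
\end{equation}
Its DAG $G_j$ is the subgraph of $G$ in which each target $x_k$ keeps only the
parents $pa_k^j$. Put $M=\bigcup_jM_j$ and $O=X\setminus M$. The pooled data
follow the mixture
\[
P_M=\sum_{j=1}^m w_jP_j,\qquad w_j>0,\quad \sum_{j=1}^m w_j=1 .
\]
Algorithm~\ref{alg} spells out the step that He and Geng call meta learning.
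Like them, we analyse it without statistical errors: throughout the paper, a
test reports an independence exactly when it holds.

\begin{algorithm}[ht]
\caption{Learning edges and v-structures from pooled data}\label{alg}
\KwIn{conditional independence tests for $P_M$.}
\KwOut{$G'=(X,E',V')$, with a set $E'$ of undirected edges and a set $V'$ of
v-structures.}
Let $E'$ contain all pairs of vertices.\\
\For{$n=0$ \KwTo $p-2$}{
  \For{each ordered pair $(a,b)$ still adjacent in $E'$}{
    If $(a\ind b\mid S)_{P_M}$ for some admissible set $S$ of size $n$, delete
    $a-b$ and record one such set as $S_{ab}=S_{ba}$.
  }
}
For each unshielded triple $a-c-b$ of $E'$, put $a\to c\leftarrow b$ in $V'$ if
and only if $c\notin S_{ab}$.
\end{algorithm}

In the \emph{full search}, every subset of $X\setminus\{a,b\}$ is admissible. In
the \emph{PC search}, only those consisting of current neighbours of $b$ are
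admissible. Neither search is told what $O$ is. We write $G_O$ for the subgraph
of $G$ induced by $O$, and $G'_O$ for the edges and v-structures of $G'$ whose
vertices all lie in $O$.

\section{Correctness of structure learning with unknown targets}\label{sec:proof}

We treat data pooling in Section~\ref{sec:pool} and deduce the result on graph
merging in Section~\ref{sec:merge}.

\subsection{The data-pooling method}\label{sec:pool}

We need a single property of the mixture.

\begin{lemma}\label{lem}
If $x_k\in O$, $i<k$ and $x_i\notin pa_k$, then $(x_i\ind x_k\mid pa_k)_{P_M}$.
\end{lemma}

\begin{proof}
Summing \eqref{eq:model} over $x_p,x_{p-1},\ldots$ in turn removes their factors
one at a time. Since $x_k$ is never a target, we get for every $j$
\[
P_j(x_1,\ldots,x_k)=P(x_k\mid pa_k)\,P_j(x_1,\ldots,x_{k-1}).
\]
This equation is linear in $P_j$, so $P_M$ satisfies it too. Thus, under $P_M$,
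the conditional distribution of $x_k$ given $x_1,\ldots,x_{k-1}$ depends only on
$pa_k$.
\end{proof}

The following hypothesis is Assumption~4 of \citet{he2016}, in the form used in
their proofs. They also require the interventions to be \emph{conservative},
meaning that no vertex is a target of all of them. We do not need this.

\begin{assumption}\label{faith}
For distinct $a,b\in O$ and $S\subseteq X\setminus\{a,b\}$, if
$(a\ind b\mid S)_{P_M}$, then $(a\ind b\mid S)_G$.
\end{assumption}

\begin{theorem}[Data pooling]\label{thm}
Under Assumption~\ref{faith}, Algorithm~\ref{alg} with the full search gives
$G'_O$ exactly the edges and v-structures of $G_O$. So does the PC search,
provided that it deletes no edge of $G$ directed from $M$ to $O$.
\end{theorem}

\begin{proof}
Let $a=x_i$ and $b=x_k$ be in $O$, with $i<k$. If $a-b$ is deleted, then
$S_{ab}$ blocks every path between $a$ and $b$ in $G$, by
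Assumption~\ref{faith}. A path of one edge cannot be blocked, so no edge of
$G_O$ is deleted.

If $a$ and $b$ are not adjacent in $G$, then Lemma~\ref{lem} shows that $a-b$ is
deleted at the latest when $pa_k$ is tested. (In the PC search $pa_k$ stays
admissible, since by the previous paragraph and the proviso no edge of $G$ into
$b$ is deleted.)

Hence $G'_O$ and $G_O$ have the same edges, and so the same unshielded triples.
Each such triple $a-c-b$ is blocked by $S_{ab}$, so $c\notin S_{ab}$ if $c$ is a
collider and $c\in S_{ab}$ if it is not. This is the rule that defines $V'$.
\end{proof}

\noindent\textbf{Remark.}
Assumption~\ref{faith} was applied only to edges and unshielded triples of
$G_O$. It can therefore be weakened to the adjacency-faithfulness and
orientation-faithfulness of \citet{ramsey2006}, restricted to those edges and
triples. Also, if every vertex of $O$ has at most $d$ parents, the proof is
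unchanged when the loop stops after $n=d$. For fixed $d$, the full search then
needs at most of the order of $p^{d+2}$ tests.

\subsection{The graph-merging method}\label{sec:merge}

The other method of He and Geng runs the PC search on each $P_j$ separately,
obtaining $(X,E'_j,V'_j)$, and returns $\bigcup_jE'_j$ and $\bigcup_jV'_j$.
Their theorem about this method follows immediately.

\begin{corollary}[Graph merging]
Suppose that each $P_j$ is faithful to $G_j$. Then $E'_j$ and $V'_j$ are the
edges and v-structures of $G_j$. Every edge in $\bigcup_jE'_j$ is an edge of
$G$, and every arrow in $\bigcup_jV'_j$ is an arrow of $G$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm} to the model $(G_j,P_j)$ with one experiment and no
targets. Then $O=X$, Assumption~\ref{faith} is faithfulness, and the proviso is
vacuous. The last two claims hold because $G_j$ is a subgraph of $G$.
\end{proof}

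\section{A study of the PC search}\label{sec:pc}

Assumption~\ref{faith} says nothing about a target and its child in $O$. The PC
search may therefore delete the edge between them and lose the only separating
set for a pair in $O$. The example below uses the familiar noisy exclusive-or
mechanism \citep[see][Example~1]{marx2021}, arranged so that the unfaithfulness
is caused by pooling alone.

\medskip
\noindent\textbf{Example 1.}
Under $P$, let $u,v,\varepsilon,\delta$ be independent, each equal to $1$ with
probability $3/4$ and to $-1$ otherwise, and put
\[
x=uv\varepsilon,\qquad y=uv\delta .
\]
The DAG $G$ on $\{u,v,x,y\}$ has the four edges from $\{u,v\}$ to $\{x,y\}$. The
first intervention changes the probability of $u=1$ to $1/4$, and the second
does the same for $v$. These interventions are conservative, $G_1=G_2=G$, and
$O=\{x,y\}$. Take $w_1=w_2=1/2$.

Under both $P$ and $P_M$, the pair $(u,v)$ takes all four values and is
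independent of $(\varepsilon,\delta)$. Thus
\begin{equation}\label{eq:cov}
\Cov(x,y\mid S)=\tfrac14\Var(uv\mid S)>0
\qquad\text{for } S=\emptyset,\ \{u\},\ \{v\}.
\end{equation}
The remaining set $\{u,v\}$ d-separates $x$ and $y$, so Assumption~\ref{faith}
holds.

The map $(u,v,x,y)\mapsto(-u,-v,x,y)$ exchanges $P_1$ and $P_2$, and hence
preserves $P_M$. Under $P_M$, each of $u$ and $v$ is therefore uniform given
$(x,y)$, and so is independent of $x$ and of $y$. In the round $n=0$, the PC
search deletes all four true edges and, by \eqref{eq:cov}, keeps $x-y$. After
this round $x$ and $y$ have no other neighbours, so no further set is admissible
for them. \emph{The false edge $x-y$ remains in $G'_O$, whatever the order of
the tests.}

The other faithfulness assumptions of He and Geng also hold here: $P$, $P_1$ and
$P_2$ are all faithful to $G$. It suffices to check
$P\propto3^{(u+v+uvx+uvy)/2}$, since $P_1$ and $P_2$ arise from it by changing
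the signs of $(u,x,y)$ and of $(v,x,y)$, respectively. The pair $(x,y)$ is
covered by \eqref{eq:cov}. For the other pairs, condition on all variables in
$S$ being $1$.
\begin{enumerate}
\item For $S\subseteq\{x,y\}$, the law of $(u,v)$ is proportional to
$3^{(u+v+|S|uv)/2}$, which is a product only if $S=\emptyset$. The empty set
does d-separate $u$ and $v$.
\item For $S\subseteq\{v,y\}$ and $z=uv$, we have
$\Cov(u,x\mid S)=\frac12\Cov(u,z\mid S)$. If $v\in S$, then $z=u$ and this is
positive. Otherwise the law of the binary pair $(u,z)$ is proportional to
$3^{(u+uz+|S|z)/2}$, which is not a product, so the covariance is again nonzero.
The other three edges follow by symmetry.
\end{enumerate}

The example depends on the choice of weights, and such weights are exceptional.
We show this by the polynomial argument of \citet{meek1995}. Related arguments
for mixtures and interpolations appear in \citet{saeed2020} and
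\citet{boeken2024}. Assumption~\ref{faith} is not required here.

\begin{proposition}\label{prop}
Suppose that $P_1,\ldots,P_m$ have densities with respect to one product of
$\sigma$-finite measures, as they do for discrete variables, and that some $P_j$
is faithful to $G_j$. Then for almost every $w=(w_1,\ldots,w_m)$ in the simplex,
either search gives $G'_O$ exactly the edges and v-structures of $G_O$.
\end{proposition}

\begin{proof}
Say that $P_1$ is faithful to $G_1$, and fix $a,b,S$ for which
$(a\ind b\mid S)_{P_1}$ fails. The independence $(a\ind b\mid S)_{P_M}$ means
that
\[
P_M(a,b,S)P_M(S)-P_M(a,S)P_M(b,S)
\]
vanishes at almost all values of the variables. At each value, this expression
is a polynomial in $w$. On a set of values of positive measure it is nonzero at
$w=(1,0,\ldots,0)$, and hence at almost every $w$ in the simplex. By Fubini's
theorem, $(a\ind b\mid S)_{P_M}$ fails for almost every $w$.

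There are finitely many choices of $a,b,S$. So for almost every $w$, every
independence found by the algorithm holds under $P_1$ and is a d-separation in
$G_1$. Since $G_1$ contains every edge of $G$ pointing into $O$, none of these
edges is deleted. Moreover, $G_1$ and $G$ induce the same graph on $O$. The
proof of Theorem~\ref{thm} now applies, with paths blocked in $G_1$ instead of
$G$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The data-pooling theorem holds because, for a non-adjacent pair in $O$, the
parents of the later vertex still separate the pair after pooling. The local
Markov property for all non-descendants and the soundness of d-separation are
both more than the theorem needs. The proof divides by no probability, so it
also requires no positivity condition.

The proof shows what a search must do as well: it must keep those parent sets
available for testing. The full search always does so. The PC search can fail
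to, even when every experiment is faithful, although Proposition~\ref{prop} then
confines the failure to a null set of weights. All of these results concern
exact tests. With finite samples, weights near the exceptional set can still
give dependencies too weak to detect.

\end{document}
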